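# The approximation threshold of the discrete $(r|p)$-centroid problem with a fixed number of follower's strategies

Claude

*Autonomous unpublished manuscript*

**Abstract** A leader opens $p$ facilities, a follower answers with $r$ facilities, and every customer goes to the nearest one. Exact methods for this game repeatedly solve a restricted problem in which the follower chooses from a list of $k$ strategies. Alekseeva, Kochetov and Plyasunov proved that the restricted problem is NP-hard for $k=2$. For every fixed $k$ and every fixed ratio $\rho=p/r<k$, we find an explicit number $\theta_k(\rho)$ such that any smaller approximation ratio is achievable in polynomial time and any larger one is NP-hard. For $p=r$ and $k\ge2$ this number is $1-1/e$. When $k$ is part of the input, our algorithm keeps its ratio and takes quasi-polynomial time. For $\rho\le1$, this time is nearly optimal under the Exponential Time Hypothesis.

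**Keywords** Leader–follower problem · Competitive facility location · Approximation threshold · Maximum coverage · Stable lottery

## 1 Introduction

We consider two firms that share a finite market of weighted customers. The leader selects $p$ sites from a finite set, and then the follower selects $r$ sites. A customer is served from the nearest open facility, and ties go to the leader. The discrete $(r|p)$-centroid problem asks for the sites that secure the largest market share for the leader. In the *restricted problem*, the follower must take one of $k$ strategies listed in the input. Its optimal value is an upper bound for the full game, and exact methods enlarge the list until the bound is tight.

The model goes back to Hakimi [11], and the full game is $\Sigma_2^P$-hard [7,15]. Roboredo and Pessoa [17] gave a formulation with one constraint for each follower's strategy. Alekseeva, Kochetov and Plyasunov [2] built an exact method on it. They also proved that the restricted problem is NP-hard for $k=2$ and $p=r$ [2, Theorem 1]. Their reduction is from Partition, so it excludes neither a pseudo-polynomial algorithm nor an approximation scheme. We know of no stronger lower bound for this case. Feige's bound $1-1/e$ for maximum coverage [9] does not transfer directly, because the leader can copy the follower's facilities. With $p=r$ and one strategy, copying wins the whole market.

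The best known approximation guarantees come from maximizing the minimum of $k$ monotone submodular functions. Chekuri, Vondrák and Zenklusen [5] obtained the ratio $1-1/e-\varepsilon$ for fixed $k$. Udwani [19] allowed $k$ to be almost linear in $p$, and Spaeh and Miyauchi [18] obtained the same ratio for $p\ge108\varepsilon^{-3}k\log k$. With no condition on $k$, that general problem is inapproximable unless P = NP [14].

In this paper we determine the approximability of the restricted problem for every fixed $k$ and $\rho=p/r$. If $\rho\ge k$, the leader copies all the strategies. For $0<\rho<k$ the answer is
$$
\theta_k(\rho)=1-\min_{0\le u\le\rho}e^{u/\rho-1}L_k(u),\qquad\text{where}\quad L_k(u)=\frac1k\sum_{t=1}^k\Big(1-\frac uk\Big)^t. \tag{1}
$$
We prove three results, each for a fixed rational $\rho$ and a fixed $\varepsilon>0$.

- For fixed $k$, the ratio $\theta_k(\rho)+\varepsilon$ is NP-hard, even with equal weights and Euclidean distances in unbounded dimension (Theorem 1). In the setting of [2], where $k=2$ and $p=r$, the problem is therefore strongly NP-hard and cannot be approximated within $1-1/e+\varepsilon$ unless P = NP.
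- A deterministic algorithm has ratio $\theta_k(\rho)-\varepsilon$ (Theorem 2). It takes polynomial time if $k$ is fixed or if $p\ge C\ln(k+1)$, where $C$ depends only on $\rho$ and $\varepsilon$. It always takes time $N^{O(\log N)}$ on inputs of length $N$. For $\rho>2$ and small $\varepsilon$, its ratio exceeds $1-1/e$ for every $k$.
- If $k$ is part of the input and $\rho\le1$, the Exponential Time Hypothesis (ETH) excludes the ratio $1/2+\varepsilon$ in time $N^{O((\log N)^{1-\delta})}$ for every $\delta>0$ (Theorem 3).

Several ideas come from other work. Lemma 3 sharpens, for our purpose, the stable-lottery arguments of Cheng et al. [6] and Jiang, Munagala and Wang [13]. Its telescoping sum appears in [13]. Lemma 5 is a deterministic version of one round of the iterated rounding in [13]; see also [4]. Filmus, Schwartz and Smal [10] mix an LP solution with a second fractional solution to approximate maximum coverage when $p$ is a fixed fraction of the number of sets. Our rounding uses Raghavan's pessimistic estimators [16]. Theorem 3 uses reductions of subexponential size as in [1] and a random grouping of clauses as in [3].

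Section 2 defines the problem and evaluates (1) in the main cases. Section 3 proves hardness. Section 4 develops the parts of the algorithm, and Sect. 5 assembles them. Section 6 treats long lists of strategies, and Sect. 7 lists open questions.

## 2 Problem formulation

Let $I$ be a set of $m\ge p$ sites and $J$ a set of $n$ customers. Customer $j$ has weight $w_j>0$ and is at distance $d_{ij}$ from site $i$. Unless stated otherwise, the weights sum to 1. Write $w(J')$ for the weight of $J'\subseteq J$, and put $d(j,X)=\min_{i\in X}d_{ij}$.

The input includes a family $F=\{Y_1,\dots,Y_k\}$ of $r$-element subsets of $I$. The leader keeps customer $j$ against $Y_s$ exactly when he opens a site in
$$B_{js}=\{i\in I\mid d_{ij}\le d(j,Y_s)\}.$$
The restricted problem is to attain
$$W(F)=\max_{|X|=p}\ \min_{1\le s\le k}f_s(X),\qquad f_s(X)=w(\{j\mid X\cap B_{js}\ne\emptyset\}).$$
This is problem (9)–(14) of [2] with the follower confined to $F$. Each $f_s$ is monotone, so we may allow $|X|\le p$. An algorithm has *ratio* $\theta$ if it always returns a solution with $\min_sf_s(X)\ge\theta W(F)$.

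For $0<u<k$, summing the geometric series in (1) gives
$$L_k(u)=\Big(\frac1u-\frac1k\Big)\Big(1-\Big(1-\frac uk\Big)^k\Big). \tag{2}$$
As $k\to\infty$, this tends to $L_\infty(u)=(1-e^{-u})/u$. We put $L_\infty(0)=1$.

**Lemma 1** *Let $0<u<k$. Every $y\in[0,1)^k$ with $\sum_sy_s=u$ satisfies*
$$G(y):=\frac{1-\prod_s(1-y_s)}{\sum_s y_s/(1-y_s)}\le L_k(u).$$
*Moreover, $L_k(u)\le L_{k+1}(u)\le L_\infty(u)\le L_k(u)+1/k$.*

*Proof* Put $P=\prod_s(1-y_s)$ and $Z=\sum_sy_s/(1-y_s)$. Then $1/P=\prod_s(1+y_s/(1-y_s))\ge1+Z$, so $P/(1-P)\le1/Z$. Vary $a=1-y_1$ and $b=1-y_2$ with $a+b$ fixed, and regard $G$ as a function of $\pi=ab$. We have
$$\pi\,\frac{d\ln G}{d\pi}=-\frac P{1-P}+\frac{1/a+1/b}Z>0.$$
Thus moving two coordinates towards each other, with their sum fixed, increases $G$. Finitely many such moves lead to $(u/k,\dots,u/k)$, where $G=L_k(u)$ by (2).

Apply this inequality in dimension $k+1$ to $(u/k,\dots,u/k,0)$. It gives $L_k(u)\le L_{k+1}(u)$, and passing to the limit bounds both by $L_\infty(u)$. Finally, (2) gives $L_k(u)\ge(1/u-1/k)(1-e^{-u})\ge L_\infty(u)-1/k$. □

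Taking $u=0$ in (1) shows that $\theta_k(\rho)\ge1-1/e$. The following values will be useful.

**Proposition 1** *Let $0<\rho<k$.*

(a) *$\theta_1(\rho)=\max\{1-1/e,\ \rho\}$ and $\theta_2(\rho)=\max\{1-1/e,\ \rho(6-\rho)/8\}$.*

(b) *$\theta_k(\rho)=1-1/e$ if $k\ge2$ and $\rho\le1$.*

(c) *If $\rho>2$, then $\theta_k(\rho)$ exceeds $1-1/e$ by a positive amount independent of $k$.*

*Proof* The functions $L_1(u)=1-u$ and $L_2(u)=(1-u/2)(1-u/4)$ are log-concave. For them the minimum in (1) is attained at $u=0$ or $u=\rho$, which gives (a). Part (b) follows from $L_k\ge L_2$ and $5/8<1-1/e$. For (c), recall that $L_k\le L_\infty$. At $u=0$, the function $e^{u/\rho}L_\infty(u)$ has value 1 and derivative $1/\rho-1/2<0$. □

## 3 Hardness for a fixed number of strategies

In the maximum coverage problem we are given a family $\mathcal S$ of subsets of a finite set $U$ and an integer $p$. Feige [9] proved that, for every $\eta'>0$, it is NP-hard to decide whether $p$ sets cover $U$ or any $p$ sets leave a fraction at least $1/e-\eta'$ of $U$ uncovered. We need a routine extension to smaller budgets.

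**Lemma 2** *Fix $\eta>0$ and a positive integer $b$. For instances with $p$ divisible by $b$, it is NP-hard to distinguish the following cases.*

- *Positive: at most $p$ sets cover $U$.*
- *Negative: for every $h\le p$, any $h$ sets leave a fraction at least $e^{-h/p}-\eta$ of $U$ uncovered.*

*Proof* Use Feige's theorem with $\eta'=\eta/6$. Instances with $p<b/\eta'$ can be solved by enumeration. In the others, round $p$ up to a multiple of $b$. The best coverage grows by a factor of at most $1+\eta'$, so a fraction at least $1/e-2\eta'$ stays uncovered in a negative instance.

Next, use linear programming to test whether $U$ has a fractional cover of total weight at most $p$. If it does not, the instance is recognized as negative and can be discarded. If it does, then for each subset of $U$ some set covers at least a fraction $1/p$ of it.

Suppose that $h$ sets leave a fraction $\mu$ uncovered. Adding $p-h$ sets greedily leaves at most $\mu(1-1/p)^{p-h}\le\mu e^{h/p-1}$. In a negative instance, therefore, $\mu\ge e^{1-h/p}(1/e-2\eta')\ge e^{-h/p}-\eta$. □

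We combine this instance with cyclic preferences over the follower's strategies. The cyclic order ensures that the leader gains nothing by copying the strategies unevenly.

**Theorem 1** *Fix $k\ge1$, a rational $\rho\in(0,k)$ and $\varepsilon>0$. For instances with $k$ strategies and $p=\rho r$, it is NP-hard to distinguish $W(F)\ge1-\varepsilon$ from $W(F)\le\theta_k(\rho)+\varepsilon$. This holds even if $I=J$, all weights are equal, and the distances are Euclidean distances between integer points with polynomially bounded coordinates. The dimension is not fixed.*

*Proof* Take an instance from Lemma 2 with $\eta=\varepsilon/2$ and with $r=p/\rho$ an integer. We index the strategies by $\mathbb Z_k$.

*Construction.* The sites are the members of $\mathcal S$ and the members of the strategies $Y_s=\{s\}\times\{1,\dots,r\}$, $s\in\mathbb Z_k$. The customers have equal weights and are the triples
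$$(v,b,a)\in U\times\mathbb Z_k\times\{1,\dots,r\}^{\mathbb Z_k}.$$
Customer $(v,b,a)$ is at distance

- $1$ from each set that contains $v$,
- $t+1$ from the site $(b+t,a_{b+t})$, for $t=0,\dots,k-1$,
- $k+1$ from every other site.

The construction has polynomial size because $k$ is fixed. In the positive case, the leader opens a cover of $U$ and obtains $W(F)=1$.

*The negative case.* Let $|X|\le p$. Put $y_s=|X\cap Y_s|/r$ and $u=\sum_sy_s\le\rho$. Then $X$ contains at most $p-ru$ members of $\mathcal S$. They leave uncovered a fraction $\mu\ge e^{u/\rho-1}-\eta$ of $U$.

For $0\le t<k$, the customer $(v,s-t,a)$ is lost to $Y_s$ exactly when $v$ is uncovered and $X$ contains none of the sites $(s-h,a_{s-h})$, $0\le h\le t$. For a uniformly random customer, all coordinates are independent. Hence
$$1-f_s(X)=\mu\,\ell_s,\qquad\ell_s=\frac1k\sum_{t=0}^{k-1}\prod_{h=0}^t(1-y_{s-h}).$$

We claim that $\Lambda=\max_s\ell_s$ is at least $L_k(u)$. This is clear if $u=0$. Otherwise put $P=\prod_s(1-y_s)$ and $c=(1-P)/k$. The definition of $\ell_s$ gives $\ell_s=(1-y_s)(\ell_{s-1}+c)$, that is,
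$$y_s(\ell_{s-1}+c)=\ell_{s-1}+c-\ell_s.$$
Summing over the cycle yields $u(\Lambda+c)\ge kc=1-P$. Since $P\le(1-u/k)^k$ by the arithmetic–geometric mean inequality, (2) gives
$$\Lambda\ge\Big(\frac1u-\frac1k\Big)(1-P)\ge L_k(u).$$
Some strategy therefore takes at least $e^{u/\rho-1}L_k(u)-\eta$ from the leader. Thus $W(F)\le\theta_k(\rho)+\eta$.

*Euclidean distances and $I=J$.* Replicate all customers equally often, so that $|J|\ge(p+|I|)/\eta$. Let $\mathbf e_i$ and $\mathbf e_j$ be the unit vectors of $\mathbb R^{I\cup J}$, and let $R=k|I|+1$. Place site $i$ at $\mathbf e_i$ and customer $j$ at
$$\mathbf v_j=R\,\mathbf e_j+\sum_{i\in I}(k+1-d_{ij})\,\mathbf e_i.$$
Then $\|\mathbf v_j-\mathbf e_i\|^2=\|\mathbf v_j\|^2+1-2(k+1-d_{ij})$. Every customer thus ranks the sites as before, including ties. These squared distances are less than $2R^2$, whereas $\|\mathbf v_j-\mathbf v_{j'}\|^2\ge2R^2$ for $j\ne j'$.

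Now make every point both a site and a customer, with equal weights, and leave $F$ unchanged. A facility at $\mathbf v_j$ keeps no original customer other than $j$, and there are only $|I|$ new customers. Hence $W(F)\ge1-\eta$ in the positive case and $W(F)\le\theta_k(\rho)+2\eta$ in the negative case. □

## 4 Fractional solutions and rounding

The algorithm spends a budget of $ur$ on the follower's own sites and the rest on the solution of a linear program. It then rounds the resulting fractional solution. Throughout this section, $\eta\in(0,1/2)$ and $u$ are rational.

### 4.1 Copying the follower

Suppose that each customer $j$ has a linear order $\preceq_j$ on $\{1,\dots,k\}$, with better alternatives first. Define
$$E_s(x)=\sum_jw_j\exp\Big(-\sum_{t\preceq_js}x_t\Big),\qquad\ell_s(y)=\sum_jw_j\prod_{t\preceq_js}(1-y_t).$$
The next lemma shows that the cyclic orders of Sect. 3 are the worst case for the leader.

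**Lemma 3**

(a) *For $u>0$, one can compute $x\ge0$ with $\sum_sx_s=u$ and $\max_sE_s(x)\le L_\infty(u)+\eta$, in time polynomial in the input length, $u$ and $1/\eta$.*

(b) *For $0\le u<k$ and fixed $\eta$, one can compute in polynomial time $y\in[0,1]^k$ with $\sum_sy_s\le u$ and $\max_s\ell_s(y)\le L_k(u)+\eta$.*

*Proof* Let $K\subset\mathbb R^k$ be nonempty, compact and convex, and let $g:K\to\mathbb R^k$ be continuous. By Brouwer's theorem, the map $z\mapsto\operatorname{proj}_K(z+g(z))$ has a fixed point $z$. This point maximizes the linear function $z'\mapsto\langle g(z),z'\rangle$ over $K$.

(a) Take $K=\{x\ge0\mid\sum_sx_s=u\}$ and $g=(E_s)$. At the fixed point, $x_s>0$ implies $E_s(x)=\Lambda:=\max_tE_t(x)$. Therefore
$$u\Lambda=\sum_jw_j\sum_sx_s\exp\Big(-\sum_{t\preceq_js}x_t\Big)\le\int_0^ue^{-\tau}d\tau,$$
because each inner sum is a lower Riemann sum. Thus $\min_K\max_sE_s\le L_\infty(u)$. The function $\max_sE_s$ is convex and 1-Lipschitz in the 1-norm. Convex programming finds its minimum within $\eta$ in the stated time.

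(b) The case $u=0$ is trivial. For $u>0$, take $K=\{y\in[0,1]^k\mid\sum_sy_s=u\}$ and $g=(\ell_s)$. Let $y$ be the fixed point and $\Lambda=\ell_t(y)=\max_s\ell_s(y)$. We show that $\Lambda\le L_k(u)$, and may assume $\Lambda>0$. Then $y_t<1$.

If $y_s>0$ and $\ell_s(y)<\Lambda$, moving some mass from $s$ to $t$ would increase the linear function. So $y_s>0$ implies $\ell_s(y)=\Lambda>0$, and in particular $y_s<1$. A telescoping sum now gives
$$\Lambda\sum_s\frac{y_s}{1-y_s}=\sum_jw_j\sum_sy_s\prod_{s'\prec_js}(1-y_{s'})=1-\prod_s(1-y_s).$$
By Lemma 1, $\Lambda=G(y)\le L_k(u)$.

It remains to compute a suitable vector. If $k\le2/\eta$, search the grid of step $\eta/k$, which has constant size. Rounding the fixed point down to this grid changes each $\ell_s$ by at most $\eta$. If $k>2/\eta$, apply (a) with accuracy $\eta/2$ and put $y_s=\min\{1,x_s\}$. Then $\ell_s(y)\le E_s(x)\le L_k(u)+1/k+\eta/2$ by Lemma 1. □

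### 4.2 Adding a linear program

For $x\in[0,1]^I$, put
$$\Phi_s(x)=\sum_jw_j\Big(1-\prod_{i\in B_{js}}(1-x_i)\Big).$$
This is the expected share against $Y_s$ when the sites are opened independently with probabilities $x_i$.

**Lemma 4** *Let $0\le u\le\rho<k$ and $\alpha=1-u/\rho$. For fixed $\eta$, one can compute in polynomial time $x\in[0,1]^I$ with $\sum_ix_i\le p$ such that, for all $s$,*
$$\Phi_s(x)\ge e^{-\alpha}(1-L_k(u))+(1-e^{-\alpha})W(F)-\eta.$$

*Proof* Let $\preceq_j$ order the strategies by nondecreasing $d(j,Y_s)$, and take $y$ from Lemma 3(b). Define
$$x'_i=\min\Big\{1,\sum_{t:\,i\in Y_t}y_t\Big\},\qquad\pi_{js}=\prod_{i\in B_{js}}(1-x'_i).$$
Then $\sum_ix'_i\le ru$ and $1-x'_i\le\prod_{t:\,i\in Y_t}(1-y_t)$. If $t\preceq_js$, then $Y_t$ meets $B_{js}$. Hence $\pi_{js}\le\prod_{t\preceq_js}(1-y_t)$, and so $\sum_jw_j\pi_{js}\le L_k(u)+\eta$.

Now maximize $V$ subject to
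$$V\le\sum_jw_j(1-\pi_{js}+\pi_{js}\zeta_{js})\quad\text{for all }s,$$
$$0\le\zeta_{js}\le1,\qquad\zeta_{js}\le\sum_{i\in B_{js}}x''_i\quad\text{for all }j,s,$$
$$\sum_ix''_i\le p,\qquad x''\in[0,1]^I. \tag{3}$$
Since $1-\pi+\pi\zeta\ge\zeta$ for $\pi,\zeta\in[0,1]$, an optimal leader's solution shows that $V\ge W(F)$ at the optimum.

Put $x_i=1-(1-x'_i)(1-\alpha x''_i)$. Then $\sum_ix_i\le ru+\alpha p=p$. By convexity of the exponential,
$$\prod_{i\in B_{js}}(1-\alpha x''_i)\le e^{-\alpha\zeta_{js}}\le1-(1-e^{-\alpha})\zeta_{js}.$$
Consequently,
$$\Phi_s(x)\ge\sum_jw_j\big(1-\pi_{js}+(1-e^{-\alpha})\pi_{js}\zeta_{js}\big)\ge e^{-\alpha}\sum_jw_j(1-\pi_{js})+(1-e^{-\alpha})V,$$
which proves the lemma. □

### 4.3 Rounding against all strategies

Rounding can fail when a single site carries much of the share against some strategy. For general submodular functions, such sites must be handled for each function separately. Here all the functions come from the same customer rankings, and one small set of sites works for all of them.

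**Lemma 5** *Let $\tau=\lceil\ln(1/\eta)\rceil$, and let $q$ be an integer with $\tau\le q\le m$. One can compute in polynomial time sets $X_0\subseteq I$ and $J_0\subseteq J$ with $|X_0|\le q$ and $w(J_0)\le\eta$ such that*
$$w(\{j\notin J_0\mid d_{ij}<d(j,X_0)\})\le\frac6{\eta q}\quad\text{for all }i\in I.$$

*Proof* Apply Lemma 3(a) with the sites as alternatives, ordered by distance, with $u=q$ and accuracy $1/q$. We obtain $x\ge0$ with $\sum_ix_i=q$ and $E_i(x)\le2/q$ for every site $i$. Let $a_j$ be the least radius for which the ball $A_j=\{i\mid d_{ij}\le a_j\}$ has $x$-mass at least $\tau$.

For any set of customers, averaging with respect to $x$ gives a site that lies in the balls of a fraction at least $\tau/q$ of them, by weight. Choose $q$ sites greedily in this way to form $X_0$. Let $J_0$ consist of the customers whose balls miss $X_0$. Then $w(J_0)\le(1-\tau/q)^q\le\eta$.

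Suppose that $j\notin J_0$ and $d_{ij}<d(j,X_0)$. Then $d_{ij}<a_j$, so $\sum_{i'\preceq_ji}x_{i'}<\tau$. Customer $j$ contributes at least $w_je^{-\tau}\ge w_j\eta/e$ to $E_i(x)$. The total weight of these customers is at most $2e/(\eta q)\le 6/(\eta q)$. □

**Lemma 6** *Let $p\ge1200\,\eta^{-6}\ln(k+1)$. Given $x\in[0,1]^I$ with $\sum_ix_i\le p$, one can compute in polynomial time a set $X$ with $|X|\le p$ and $f_s(X)\ge\Phi_s(x)-4\eta$ for all $s$.*

*Proof* Apply Lemma 5 with $q=\lfloor\eta p\rfloor\ge\eta p/2\ge\tau$, and put $\beta=12/(\eta^2p)$. For $z\in[0,1]^I$ and $1\le s\le k$, define
$$\Psi_s(z)=\sum_{j\notin J_0}w_j\Big(1-\mathbf 1[X_0\cap B_{js}=\emptyset]\prod_{i\in B_{js}}(1-z_i)\Big).$$
Also put $\Psi_0(z)=-\sum_iz_i/p$. All these functions are affine in each coordinate. If $i\in B_{js}$ and $X_0\cap B_{js}=\emptyset$, then $d_{ij}<d(j,X_0)$. By Lemma 5 and $1/p\le\beta$, all partial derivatives of $\Psi_0,\dots,\Psi_k$ have absolute value at most $\beta$.

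Start from $z^0=(1-2\eta)x$. The function $t\mapsto\Phi_s(tx)$ is concave on $[0,1]$ and vanishes at 0. Thus, for $s\ge1$,
$$\Psi_s(z^0)\ge\Phi_s(z^0)-\eta\ge\Phi_s(x)-3\eta.$$
Put $\lambda=\eta^5p/288$, so that $\lambda\beta\le1$ and $\lambda\beta^2p=\eta/2$. We round the coordinates one at a time, guided by
$$H(z)=\sum_{s=0}^k\exp\big(\lambda(\Psi_s(z^0)-\Psi_s(z))\big).$$

Suppose that $z_i=z_i^0$ is replaced by a random $\xi\in\{0,1\}$ with mean $z_i^0$. Each term of $H$ is multiplied by $\exp(-\lambda g(\xi-z_i^0))$ for some $g$ with $|g|\le\beta$. Since $e^t\le1+t+t^2$ for $|t|\le1$, this factor has expectation at most $\exp(\lambda^2\beta^2z_i^0)$. One of the two values of $\xi$ therefore multiplies $H$ by at most this amount. We choose the better value up to a factor $2^{1/m}$, for which polynomial precision suffices.

The final vector $z\in\{0,1\}^I$ satisfies $H(z)\le2(k+1)\exp(\lambda^2\beta^2p)$. Hence, for $0\le s\le k$,
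$$\Psi_s(z^0)-\Psi_s(z)\le\frac{\ln(2(k+1))}\lambda+\lambda\beta^2p\le\eta.$$
For $s=0$ this gives $\sum_iz_i\le(1-\eta)p$. So $X=X_0\cup\{i\mid z_i=1\}$ has at most $p$ elements. For $s\ge1$ it gives $f_s(X)\ge\Psi_s(z)\ge\Phi_s(x)-4\eta$. □

## 5 Framework of the algorithm

Fix $\rho$ and $\varepsilon\in(0,1)$. Put $\kappa=1-L_\infty(\rho)>0$, choose a positive rational $\eta\le\varepsilon\kappa/12$, and let $C=1200\eta^{-6}$. Figure 1 shows the algorithm.

> 1. If $p<C\ln(k+1)$, enumerate all leader's solutions and return the best one.
> 2. Find a rational $u\in[0,\rho]$ that attains the minimum in (1) within $\eta$.
> 3. Compute the fractional solution $x$ of Lemma 4.
> 4. Round $x$ by Lemma 6, and add arbitrary sites until $p$ are open.

**Fig. 1** The approximation algorithm

**Theorem 2** *Fix a rational $\rho>0$ and $\varepsilon\in(0,1)$. On instances with $p=\rho r$ and any number $k>\rho$ of strategies, the algorithm has ratio $\theta_k(\rho)-\varepsilon$. Its running time is polynomial if $p\ge C\ln(k+1)$, and is $m^{O(\log(k+1))}N^{O(1)}$ in all cases. In particular, it is polynomial for fixed $k$.*

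*Proof* Step 1 is exact and examines at most $m^{C\ln(k+1)}$ sets. The function minimized in (1) is $(1+1/\rho)$-Lipschitz, so a grid of constant size suffices for Step 2. Steps 3 and 4 take polynomial time.

Suppose that $p\ge C\ln(k+1)$. For any rational $u\in[0,\rho]$, Lemmas 4 and 6 give a solution $X$ with
$$\min_sf_s(X)\ge e^{-\alpha}(1-L_k(u))+(1-e^{-\alpha})W(F)-5\eta. \tag{4}$$
Taking $u=\rho$, so that $\alpha=0$, shows that
$$W(F)\ge1-L_\infty(\rho)-5\eta\ge\kappa/2. \tag{5}$$
Now take the value of $u$ from Step 2. Since $W(F)\le1$, inequality (4) gives
$$\min_sf_s(X)\ge\big(1-e^{-\alpha}L_k(u)\big)W(F)-5\eta\ge\theta_k(\rho)W(F)-6\eta.$$
Finally, $6\eta\le\varepsilon\kappa/2\le\varepsilon W(F)$ by (5). □

Together, Theorems 1 and 2 show that $\theta_k(\rho)$ is the exact approximation threshold for fixed $k$ and $\rho$, unless P = NP.

The first inequality in (5) holds for every rational $\eta\in(0,1/2)$ with $p\ge1200\eta^{-6}\ln(k+1)$. It therefore also limits how fast the bound $W(F)$ can decrease. For $p=r$ we have $1-L_\infty(1)=1/e$, and obtain the following.

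**Corollary 1** *Let $p=r$, and let $\eta\in(0,1/2)$ be rational. Every family $F$ with $W(F)<1/e-5\eta$ satisfies $|F|+1>\exp(\eta^6p/1200)$.*

Thus, if $p=r$ and the leader's optimal share in the full game is below $1/e$ by a constant, the bound $W(F)$ becomes tight only after exponentially many strategies, in terms of $p$, have been listed.

## 6 Long lists of strategies

We now show that the logarithm in the exponent of Theorem 2 cannot be removed when $p\le r$. ETH asserts that 3-SAT has no algorithm subexponential in the number of variables. We use its standard consequence from the sparsification lemma [12] and the PCP theorem of quasi-linear size [8]:

> Under ETH there is $\gamma\in(0,1)$ such that, for every $\delta'>0$, no algorithm with running time $2^{O(\nu^{1-\delta'})}$ distinguishes satisfiable 3-CNF formulas with $\nu$ clauses from those in which every assignment violates at least $\gamma\nu$ clauses.

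**Theorem 3** *Assume ETH, and fix a rational $\rho\in(0,1]$, $\varepsilon\in(0,1/2)$ and $\delta\in(0,1)$. If $k$ is part of the input, no algorithm with running time $N^{O((\log N)^{1-\delta})}$ has ratio $1/2+\varepsilon$ on instances with $p=\rho r$.*

*Proof* Take a formula with $\nu$ clauses, where $\nu$ is large. It has at most $6\nu$ literals. Choose $p=\Theta(\sqrt\nu)$ so that $r=p/\rho$ is an integer. We do not normalize the weights in this proof.

*Groups of clauses.* Split the clauses into $p$ nonempty parts of size at most $2\nu/p$. Put $t=\lceil3/(\gamma\varepsilon)\rceil$, and form groups $G_1,\dots,G_p$, each the union of $t$ independent uniformly random parts.

A fixed collection of more than $\varepsilon p$ groups avoids a fixed collection of at least $\gamma p/2$ parts with probability at most $\exp(-\gamma\varepsilon tp/2)<4^{-p}$. So there is a choice for which no such pair of collections exists. We find one by enumeration in time $2^{O(p\log p)}$. Any collection of more than $\varepsilon p$ groups then omits fewer than $\gamma\nu$ clauses. In the negative case, no assignment satisfies more than $\varepsilon p$ groups.

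*Sites.* Put $D=\lceil(12p\nu+2)/\varepsilon\rceil$ and $M=pD$. Divide the cycle of positions $\mathbb Z_M$ into blocks $\{(b-1)D+1,\dots,bD\}$, $b=1,\dots,p$. There are three kinds of regular sites, and each rejects some literals.

- For each position $z$, a site $c_z$ at $z$. It rejects no literal.
- For each block $b$ and literal $\mu$, a site $g_{b\mu}$ at $bD-1$. It rejects only $\mu$.
- For each block $b$ and each assignment $a$ to the variables of $G_b$ that satisfies $G_b$, a site $h_{ba}$ at $bD$. It rejects every literal that $a$ does not make true.

There are also $r$ dummy sites. They have no position and are the farthest sites for every customer.

*Customers.* Let $z$ be a position in block $b$. For each literal $\lambda$, there is a *heavy* customer $(z,\lambda)$ of weight $2p$. Its distance to a regular site at $z'$ is $(z'-z)\bmod M$, increased by $M$ if the site rejects $\lambda$.

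There are also two *light* customers of weight 1 at $z$. Their distances are given by modifying the ranking
$$c_z,\ c_{z+1},\ \dots,\ c_{z-1},\quad\text{all $g$-sites (tied)},\quad\text{all $h$-sites (tied)}.$$
The first light customer moves the $h$-sites of block $b$ to the front. The second moves the $g$-sites of block $b$ to the front, followed by the $h$-sites of block $b$.

*Strategies.* Call a set $Y$ of at most $p$ sites of kinds $c$ and $g$ *admissible* if one of the following holds.

(i) $Y$ contains at most $\varepsilon p$ sites of kind $g$.

(ii) Some block contains no site of $Y$.

(iii) There are blocks $b\ne b'$ and a variable $v$ occurring in both $G_b$ and $G_{b'}$ such that the only sites of $Y$ in these blocks are $g_{bv}$ and $g_{b'\bar v}$.

The family $F$ consists of all admissible sets, each padded with dummy sites to size $r$. There are $\nu^{O(1)}$ customers, $\nu^{O(1)}$ sites of kinds $c$ and $g$, and $2^{O(\sqrt\nu)}$ sites of kind $h$. The instance has length $N=2^{O(\sqrt\nu\log\nu)}$ and can be built in time of the same form.

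*The positive case.* For each $b$, the leader opens the site $h_{ba}$ in which $a$ is the restriction of a fixed satisfying assignment. Let $Y$ be admissible.

Under (i), the leader keeps all first light customers. He also keeps the second light customers of every block in which $Y$ has no $g$-site. His share is at least $(2-\varepsilon)pD$.

Under (ii) or (iii), there are a block $b$ and a literal $\lambda$ such that the leader's site in block $b$ accepts $\lambda$ and every site of $Y$ in that block rejects it. For (iii), take whichever of $v$ and $\bar v$ is true. The leader keeps the $D$ heavy customers $(z,\lambda)$ of this block. Their weight is $2pD$. In all cases, $W(F)\ge(2-\varepsilon)pD$.

*The negative case.* Let $|X|=p$. We may assume that $X$ has no dummy site, since replacing one by an unused $c$-site cannot hurt the leader. For each site of $X$, define a reply by
$$\sigma(c_z)=c_{z-1},\qquad\sigma(g_{b\mu})=c_{bD-2},\qquad\sigma(h_{ba})=g_{b\mu},$$
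where in the last case $\mu$ is any literal rejected by $h_{ba}$. The reply is always one position earlier, and it accepts every literal that the original site accepts.

We can choose the literals so that $Y=\sigma(X)$ is admissible. If $X$ has at most $\varepsilon p$ sites of kind $h$, then (i) holds. If the replies miss a block, then (ii) holds. Otherwise the $p$ replies lie in distinct blocks, and more than $\varepsilon p$ of them answer $h$-sites. The assignments of these $h$-sites cannot be pairwise consistent. So there are $h_{ba},h_{b'a'}\in X$ and a variable $v$ that is false in $a$ and true in $a'$. The replies $g_{bv}$ and $g_{b'\bar v}$ then give (iii).

It remains to bound the leader's share against $Y$. Set aside

- all customers at the positions occupied by $X$,
- the first light customers of each block in which $X$ has an $h$-site,
- the second light customers of each block in which $X$ has a $g$-site.

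Their total weight is at most $p(12p\nu+2)+pD\le(1+\varepsilon)pD$.

Consider any other customer, at position $z$, and let $i$ be its nearest site in $X$. If the customer is heavy, then $\sigma(i)$ is strictly closer because $i$ is not at $z$. If the customer is light, there are three cases. If $i=c_{z'}$, then $z'\ne z$ and $c_{z'-1}$ is closer. If $i$ is a $g$-site, it was not moved to the front, so the $c$-site $\sigma(i)$ is closer. If $i$ is an $h$-site, then the customer is not a first light customer of its block, so the $g$-site $\sigma(i)$ of that block is closer. The follower wins all these customers, and $W(F)\le(1+\varepsilon)pD$.

Since $(1/2+\varepsilon)(2-\varepsilon)>1+\varepsilon$, an algorithm with ratio $1/2+\varepsilon$ distinguishes the two cases. Its running time would be $2^{O((\log N)^{2-\delta})}\le2^{O(\nu^{1-\delta/3})}$, which contradicts ETH. □

## 7 Conclusions

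For fixed $k$ and $p/r$, formula (1) is the exact limit of polynomial-time approximation for the restricted problem, unless P = NP. When $p=r$, one strategy makes the problem trivial, while two already make it as hard to approximate as maximum coverage. For lists of arbitrary length, the ratio $\theta_k(\rho)-\varepsilon$ remains attainable in quasi-polynomial time. Under ETH, this running time is nearly optimal for $p\le r$.

Three questions remain open. First, when $p>r$ and $k$ is part of the input, we do not know whether the same ratio can be reached in polynomial time. Second, Theorem 1 uses Euclidean spaces of growing dimension, and better ratios may be possible in the plane. Third, our results concern the basic constraints (13) of [2]. We have not examined whether the lifted inequalities of [17] avoid the exponential bound of Corollary 1.
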